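# Worst-Case Mean Field Error of Discounted Markov Decision Evolutionary Games with Local Encounters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision evolutionary game, $N$ players meet in small random groups, and each meeting changes the internal states of its participants. We ask how far a player's discounted payoff can be from its mean field limit. We assume that group sizes and gains are bounded, that transitions and gains depend only on the participants, and that all players but one use a common Markov strategy. Let $\beta$ be the discount rate and $\kappa>0$ the second factorial moment of the group size. For a fixed number $d\ge2$ of states, the worst-case error has exact order $N^{-\min(1,\beta/\kappa)}$, times $\log N$ if $\beta=\kappa$. For $\beta<\kappa$ this doubles the exponent given by the birthday bound. For arbitrary $d$ we find the worst case up to powers of $\log N$. With $b=\min(\log_2 d,\sqrt N)$, it is $(b/N)^{\beta/\kappa}$ for $\beta\le\kappa$, $b^{2-\beta/\kappa}/N$ for $\kappa\le\beta\le2\kappa$, and $1/N$ for $\beta\ge2\kappa$. The same rates govern approximate equilibria. The main tool is a propagation of chaos estimate in total variation that depends on $d$ only through $\log d$. No stability or monotonicity is assumed.

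## 1 Introduction

Tembine, Le Boudec, El-Azouzi and Altman [1] study a population whose members are repeatedly drawn into groups of random size. Each member has an internal state, such as an energy level. The states and actions in a group determine both the gains and the new states. They show that a player's discounted payoff converges to the payoff of a game played against the solution of an ordinary differential equation (ODE).

We ask what accuracy can be guaranteed from three data alone: the law of the group size, the discount rate and the number of internal states. The ODE may be unstable, so its error can grow exponentially in time. The answer depends on how this growth competes with discounting.

There is a natural guess. A player's state at time $t$ depends on about $e^{\kappa t}$ other players, where $\kappa$ is the second factorial moment of the group size. The limit treats them as distinct. By the birthday paradox they stop being distinct when $e^{\kappa t}\approx\sqrt N$, which suggests an error $N^{-\beta/(2\kappa)}$ for patient players.

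We show that this guess is too pessimistic when groups are bounded and encounters depend only on their participants. The same individual may occur many times in a player's ancestry, but the population needs memory to react to this. With $b$ bits of internal state, $1\le b\le\sqrt N$, the approximation holds until $e^{\kappa t}\approx N/b$, up to logarithmic factors, and in some games no longer. For a fixed state space it holds whenever $e^{\kappa t}=o(N)$. In that case the worst game is, up to a constant factor, an epidemic that one player can start.

### 1.1 Related Work

The ODE limit used in [1] comes from [2]. For finite-state models on a bounded time interval, errors of order $N^{-1/2}$ [3] and, under smoothness, $1/N$ [4, 5] are known. Sharp rates for diffusions, uniform in time under monotonicity and weak interaction, are in [6].

For encounter models, Graham and Méléard [7] couple the interaction graph with a tree. Mach, Sturm and Swart [8] give the tree representation of the limit and the Lipschitz constant $e^{\kappa t}$ of its flow. Generator comparisons are developed in [9]. In our setting a Lipschitz argument gives $e^{\kappa t}/\sqrt N$, while a second-order or tree argument gives $e^{2\kappa t}/N$. Both stop at the birthday time. Section 4.2 shows that no bound independent of the state space can do better.

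For discounted problems with general Lipschitz data, Motte and Pham [10] prove an upper bound whose exponent depends on the discount factor. Yardim, Goldman and He [11] prove a lower bound of this type in a different model. We know of no earlier matching bounds for the games of [1], and of no estimate for them that is logarithmic in the number of states.

The closest ideas come from other subjects. Diaconis and Freedman [12] showed that a finite alphabet improves the birthday bound for sampling without replacement. The streaming switching lemma of Jaeger and Tessaro [13] and Dinur [14] gives the trade-off "samples $\times$ memory $\approx N$" for one observer of a stream. Our result is an analogue for an interacting population, proved by a different method. Our use of Cauchy–Schwarz in Appendix A.2 follows the spirit of revealment bounds [15] and read-$k$ inequalities [16]. The entropy identity there is the one used by Wu [17].

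### 1.2 Structure

Section 2 defines the finite game and its limit. Section 3 states the results, and Section 4 gives the games that attain the bounds. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Model description

### 2.1 The Process With $N$ Players

- Each player has a state in a finite set $\mathcal S$ and chooses actions in a finite set $\mathcal A$. Types may be included in the state. The initial states are deterministic and arbitrary.
- The state of player $j$ is $X_j(t)$. The population profile is $M(t)=\frac1N\sum_j\delta_{X_j(t)}$.
- Encounters occur at the times of a Poisson process of rate $N$. An encounter has size $k$ with probability $J_k$. Its participants form a uniformly chosen ordered list of $k$ distinct players.
- The participants choose actions independently. A kernel $L$ then draws their new states jointly, and each participant receives a gain.
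- A *Markov strategy* $u_t(a\mid x)$ depends measurably on time and on the player's own state. It is *stationary* if it does not depend on time.

### 2.2 Payoffs

Players $2,\dots,N$ use a common Markov strategy $u$. Player 1 uses a strategy $v$. It may depend on time, on his own state, and on the times, states, actions and outcomes of his past encounters. He does not observe identities or $M(t)$. If his gains are $G_1,G_2,\dots$ at times $\tau_1<\tau_2<\cdots$, his payoff is
$$R^N(v,u)=\mathbb E\sum_i e^{-\beta\tau_i}G_i,\qquad\beta>0.$$

In [1] the encounters occur at times $0,1/N,2/N,\dots$. For strategies that ignore the clock, that payoff equals $e^{\beta/N}$ times ours at discount rate $N(e^{\beta/N}-1)$. With bounded gains the two conventions therefore differ by $O(1/N)$.

### 2.3 One Player Against the Mean Field

Let $Q_{k,t}$ be the kernel from $\mathcal S^k$ to $\mathcal S$ that gives the new state of a uniformly chosen participant when all use $u_t$. The limit profile solves
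$$\dot m=f_t(m):=\sum_k kJ_k\big(Q_{k,t}\,m^{\otimes k}-m\big),\qquad m(0)=M(0).\tag{1}$$
In the limit game, player 1 joins encounters of size $k$ at rate $kJ_k$, in a uniform position. His partners have independent states of law $m(t)$ and use $u_t$. His discounted payoff is denoted $R(v,u)$.

## 3 Main Results

### 3.1 Assumptions

**A1.** Group sizes are at most $K$, and $\kappa:=\sum_k k(k-1)J_k>0$.

**A2.** Encounters are local. The law $J$ is fixed. The kernel $L$ depends only on the participants' states and actions. Gains depend only on these, on the new states and on the position in the list.

**A3.** Gains lie in $[-1,1]$.

The model of [1] also allows unbounded groups and direct dependence on the profile. We exclude both.

Put $\mu=\sum_kkJ_k$ and $\rho=\beta/\kappa$. The norm $\|\cdot\|$ is the $\ell^1$ norm. Positive constants $c,C$ depend only on $J$ and $\beta$, and $C_d$ may also depend on $d$. Throughout, $N\ge N_0(J,\beta)$.

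For $d\ge2$ define the *worst-case error*
$$\mathcal E_N(d)=\sup|R^N(v,u)-R(v,u)|.$$
The supremum is over all games satisfying A1–A3 with the given $J,\beta$ and $|\mathcal S|\le d$, all initial states, and all $u,v$ as in Section 2.2.

### 3.2 Convergence results

When all $N$ players use $u$, put
$$\Delta(t_1,\dots,t_q)=\big\|\mathbb E[M(t_1)\otimes\cdots\otimes M(t_q)]-m(t_1)\otimes\cdots\otimes m(t_q)\big\|.$$
This compares the joint law of $q$ independently sampled players with its mean field prediction.

**Theorem 3.1 (Population profile).** *Assume A1–A2 and $|\mathcal S|\le d$, where $d\ge2$. For $0=t_0\le t_1\le\dots\le t_q\le t$,*

$$\text{(a)}\qquad\Delta(t_1,\dots,t_q)\le C\,q(q+t)\,\frac{\log N}{N}\,e^{\kappa t}\min\{e^{\kappa t},\log d\},$$

$$\text{(b)}\qquad\Delta(t_1,\dots,t_q)\le\frac{C_d}{N}\sum_{i=1}^q\sum_{j=0}^i e^{\kappa(t_i-t_j)}.$$

In particular, $\mathbb E(M_x(t)-m_x(t))^2\le\Delta(t,t)\le C_d\,e^{\kappa t}/N$ for every state $x$ and every $t$.

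**Theorem 3.2 (Fixed number of states).** *Under A1–A3, for every $d\ge2$,*
$$c\,a_N\le\mathcal E_N(d)\le C_d\,a_N,\qquad a_N=\begin{cases}N^{-\beta/\kappa},&\beta<\kappa,\\ N^{-1}\log N,&\beta=\kappa,\\ N^{-1},&\beta>\kappa.\end{cases}$$
*One game with two states and two actions gives the lower bound for all $N\ge N_0$.*

In the next theorem $d$ may depend on $N$ in any way.

**Theorem 3.3 (Any number of states).** *Assume A1–A3 and $d\ge2$. Let $b=\min\{\log_2d,\sqrt N\}$ and*
$$\eta_N(d)=\begin{cases}(b/N)^{\beta/\kappa},&\beta\le\kappa,\\ b^{\,2-\beta/\kappa}/N,&\kappa\le\beta\le2\kappa,\\ 1/N,&\beta\ge2\kappa.\end{cases}$$
*Then*
$$c\,(\log N)^{-3}\,\eta_N(d)\le\mathcal E_N(d)\le C\,(\log N)^4\,\eta_N(d).$$

Thus the exponent $\min(1,\beta/\kappa)$ persists for as many as $2^{N^{o(1)}}$ states. When $\beta<2\kappa$, the birthday exponent $\beta/(2\kappa)$ requires at least $N^{1/2-o(1)}$ bits of state per player.

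### 3.3 Equilibrium and optimality

Fix a class of deviations among those of Section 2.2. A Markov strategy $u$ is an *$\epsilon$-equilibrium* if no such deviation gains more than $\epsilon$, whichever player is labelled 1. It is *$\epsilon$-optimal* in a class of common Markov strategies if it maximizes the players' average payoff in that class to within $\epsilon$. Both notions apply to $R^N$ and to $R$.

**Corollary 3.4.** *Assume A1–A3 and $|\mathcal S|\le d$.*

*(a) An $\epsilon$-equilibrium of the finite game or of the limit game is an $(\epsilon+2\mathcal E_N(d))$-equilibrium of the other. The same holds for $\epsilon$-optimal strategies.*

*(b) There is a two-state game with an exact stationary equilibrium of the limit, against which a stationary deviation gains at least $ca_N$ with $N$ players. For each $N$ and $d\ge2$ there is a game with at most $d$ states and a stationary $N^{-2}$-equilibrium of the limit, against which a stationary deviation gains at least $c(\log N)^{-3}\eta_N(d)$.*

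## 4 Illustrating examples

In the first two examples $\mathcal A=\{0,1\}$, and $\mathbf 0,\mathbf 1$ denote the constant strategies.

### 4.1 An epidemic

Let $\mathcal S=\{0,1\}$, with everyone initially in state 0. If some participant is in state 1 or plays 1, all participants move to state 1. Otherwise nothing changes. A participant gains 1 if he plays 1 and some other participant entered in state 1. All other gains are 0.

**Proposition 4.1.** *In this game $R(v,\mathbf0)=0$ for every $v$, $R^N(\mathbf0,\mathbf0)=0$, and $R^N(\mathbf1,\mathbf0)\ge ca_N$. For some Markov strategy, $\Delta(t,t)\ge c$ at $t=\kappa^{-1}\log N$.*

### 4.2 A population that detects its own finiteness

The parameters are a probability $p$ and integers $B,\Lambda$. A state is either an alarm $*$ or a set of at most $B$ labels from $\{1,\dots,\Lambda\}$. Everyone starts with the empty set. Each encounter is *marked* independently with probability $p$.

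- If a participant is in state $*$, or two participants hold a common label, all move to $*$.
- Otherwise the participants form the union of their sets, adding a uniformly random label if the encounter is marked. All receive this set, or the empty set if it has more than $B$ elements.

A participant gains 1 if he enters in state $*$ and plays 1. All other gains are 0.

In the limit, two participants share a label only if it was drawn twice. In the finite population they may have inherited it from the same encounter.

**Proposition 4.2.** *There are constants $c_0\in(0,1]$ and $C_1\ge1$ with the following property. Let $\ell\ge1$, $n\ge8\ell$ and $n\ell\le c_0N$. Then $p,B,\Lambda$ can be chosen so that $\log_2|\mathcal S|\le C_1\ell\log^3N$ and*
$$R^N(\mathbf0,\mathbf0)=0,\qquad 0\le R(v,\mathbf0)\le N^{-2}\ \text{ for all }v,\qquad R^N(\mathbf1,\mathbf0)\ge c\,\frac{n^{1-\rho}\ell}{N}.$$
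*Moreover $\Delta(1+\kappa^{-1}\log n)\ge c\,n\ell/N$.*

The choice $n=8\ell$ shows that $e^{2\kappa t}/N$ cannot be improved uniformly in the state space. The choice $n=c_0N/\ell$, together with Proposition 4.1 and Theorem 3.1(a), locates the worst-case breakdown time of the approximation:
$$t=\kappa^{-1}\log(N/b)+O(\log\log N).$$

### 4.3 Hawks and Doves

Consider a Hawk–Dove game with energy levels, as in [1], in which a contest depends only on its two contestants. Here $\kappa=2$. With any fixed number of levels, a Markov equilibrium of the limit is an $O(1/N)$-equilibrium for $\beta>2$ and an $O(N^{-\beta/2})$-equilibrium for $\beta<2$. The birthday bound gives $O(1/N)$ only for $\beta>4$, and $O(N^{-\beta/4})$ for $\beta<4$.

## 5 Concluding remarks

For bounded local encounters, the worst-case exponent depends on the group-size law only through $\kappa$, and on the state space only through its logarithm. For a fixed state space we have found the exact order. For growing state spaces the exact power of $\log N$ remains open.

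We have not treated unbounded groups, or strategies that observe the population profile. When all players can use such strategies, equilibria need not converge to mean field equilibria at all [19].

## Appendix

### A.1 Clusters

Realize the encounters as a Poisson process $\omega$ of points $(s,e)$. Here $s$ is the time, and $e$ consists of the list of participants and a uniform variable that generates actions and transitions. The intensity is $ds\,\lambda(de)$, where $\lambda$ has total mass $N$.

The *forward cluster* of a player from a given time starts as that player alone. It absorbs all participants of each later encounter that meets it. The *backward cluster* is defined in the same way with time reversed. In both cases the size after a duration $t$ is the same Markov chain $Z_t$, with $Z_0=1$.

**Lemma A.1.** *(i) For integers $j\ge1$, $\mathbb EZ_t^j\le j!\,(Ke^{\kappa t})^j$. Also $\mathbb P(Z_t>4Ke^{\kappa t}\log N)\le2N^{-2}$.*

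*(ii) There is $c_0\in(0,1]$ such that $e^{\kappa t}\le c_0N$ implies $\mathbb EZ_t\ge e^{\kappa t}/2$ and $\mathbb P(Z_t\ge e^{\kappa t}/4)\ge c$.*

*Proof.* (i) Let $\phi(z)=z(z+K)\cdots(z+(j-1)K)$. By convexity, for $0\le i\le K$,
$$\phi(z+i)-\phi(z)\le\frac iK\big(\phi(z+K)-\phi(z)\big)=\frac{ij}{z}\phi(z).$$
Encounters of size $k$ meet a set of size $z$ at rate at most $zkJ_k$, and each adds at most $k-1$ players. Hence $\frac d{dt}\mathbb E\phi(Z_t)\le j\kappa\,\mathbb E\phi(Z_t)$. Since $\phi(1)\le j!K^j$, the moment bound follows. It implies $\mathbb E\exp(Z_t/(2Ke^{\kappa t}))\le2$, which gives the tail bound.

(ii) Let $H$ be the number of participants of a $k$-encounter that lie in a given set of size $z$. The increment is
$$(k-H)1_{H\ge1}\ge(k-1)\big(H-H(H-1)\big).$$
We have $\mathbb EH=kz/N$ and $\mathbb EH(H-1)\le k^2z^2/N^2$. So the drift at $z$ is at least $\kappa z-Cz^2/N$. By (i), $e^{-\kappa t}\mathbb EZ_t\ge1-Ce^{\kappa t}/N$. This gives the first claim, and the Paley–Zygmund inequality gives the second. ∎

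### A.2 Proof of Theorem 3.1(a)

We reveal the encounters in $[0,t]$ backward in time. When an encounter is revealed in this order, the set of players it can influence is already known.

Let $\mathcal G_s$ be generated by the points of $\omega$ with times in $(s,t]$. For a bounded vector-valued function $F(\omega)$, put
$$F_s=\mathbb E[F\mid\mathcal G_s],\qquad\nabla_{s,e}F=\mathbb E[F(\omega+\delta_{(s,e)})-F(\omega)\mid\mathcal G_s],$$
$$\mathcal I(F)=\mathbb E\int_0^t\!\!\int\|\nabla_{s,e}F\|^2\,\lambda(de)\,ds.$$

**Lemma A.2.** *(i) $\|\mathbb E[F\otimes G]-\mathbb EF\otimes\mathbb EG\|\le\sqrt{\mathcal I(F)\,\mathcal I(G)}$.*

*(ii) If the values of $F$ are probability vectors on $n$ points, then $\mathcal I(F)\le2\log n$.*

*Proof.* The Clark–Ocone formula for Poisson processes [17, 18], applied in reversed time, states that
$$F=\mathbb EF+\int\nabla_{s,e}F\,\big(\omega(ds,de)-ds\,\lambda(de)\big).$$
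Thus, as $s$ decreases from $t$ to $0$, $F_s$ is a finite-variation martingale from $\mathbb EF$ to $F$, with jumps $\nabla_{s,e}F$. For smooth $\varphi$ the chain rule gives
$$\mathbb E\varphi(F)-\varphi(\mathbb EF)=\mathbb E\iint\big[\varphi(F_s+\nabla_{s,e}F)-\varphi(F_s)-D\varphi(F_s)\nabla_{s,e}F\big]\lambda(de)\,ds.\tag{2}$$

Apply (2) to the product of a coordinate of $F$ and a coordinate of $G$. The difference in (i) then equals $\mathbb E\iint\nabla_{s,e}F\otimes\nabla_{s,e}G\,\lambda(de)\,ds$. The $\ell^1$ norm is multiplicative on tensor products, so Cauchy–Schwarz proves (i).

For (ii), first suppose that the coordinates of $F$ are bounded away from zero. Take $\varphi(y)=\sum_ay_a\log y_a$. The left side of (2) is at most $\log n$. The integrand is the relative entropy of the probability vector $F_s+\nabla_{s,e}F$ with respect to $F_s$. By Pinsker's inequality it is at least $\frac12\|\nabla_{s,e}F\|^2$. In general, mix $F$ with the uniform vector and let the weight of the latter tend to zero. ∎

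Write
$$\varepsilon(t)=\frac{\log N}{N}\,e^{\kappa t}\min\{e^{\kappa t},\log d\}.$$

*Step 1: sampled players are nearly independent.* Let $F=M(t_1)\otimes\cdots\otimes M(t_q)$. Then $F=N^{-q}\sum_{\mathbf i}F^{\mathbf i}$, where $\mathbf i$ ranges over $\{1,\dots,N\}^q$ and $F^{\mathbf i}$ is the point mass at $(X_{i_1}(t_1),\dots,X_{i_q}(t_q))$.

Let $\mathcal C=\mathcal C(s,e)$ be the union of the forward clusters over $(s,t]$ of the participants of $e$. It is $\mathcal G_s$-measurable. Adding the point $(s,e)$ changes no trajectory outside $\mathcal C$. Hence $\nabla_{s,e}F^{\mathbf i}=0$ unless some coordinate of $\mathbf i$ lies in $\mathcal C$. Such indices form a fraction at most $q|\mathcal C|/N$ of all indices. The triangle inequality and Cauchy–Schwarz give
$$\|\nabla_{s,e}F\|\le\frac{2q|\mathcal C|}{N},\qquad\|\nabla_{s,e}F\|^2\le\frac{q|\mathcal C|}{N}\,N^{-q}\sum_{\mathbf i}\|\nabla_{s,e}F^{\mathbf i}\|^2.\tag{3}$$

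The first inequality and Lemma A.1(i) give $\mathcal I(F)\le Cq^2e^{2\kappa t}/N$.

For each $(s,e)$, we have $|\mathcal C|\le4K^2e^{\kappa t}\log N$ except with probability at most $2KN^{-2}$. Use the second inequality of (3) when this bound holds, and $\|\nabla_{s,e}F\|\le2$ otherwise. Lemma A.2(ii) gives $\mathcal I(F^{\mathbf i})\le2q\log d$, so
$$\mathcal I(F)\le\frac{8K^2q^2e^{\kappa t}\log N\,\log d}{N}+\frac{8Kt}{N}.$$

Together the two bounds give $\mathcal I(F)\le Cq^2\varepsilon(t)$. Put $\bar m(s)=\mathbb EM(s)$. Splitting off one factor at a time with Lemma A.2(i), we obtain
$$\Big\|\mathbb E\bigotimes_iM(t_i)-\bigotimes_i\bar m(t_i)\Big\|\le Cq^2\varepsilon(t).\tag{4}$$

*Step 2: the mean follows the ODE.* Let $\nu_{k,s}$ be the joint law at time $s$ of the states of $k$ distinct uniformly chosen players. For almost every $s$,
$$\dot{\bar m}=\sum_kkJ_k(Q_{k,s}\nu_{k,s}-\bar m).$$
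Sampling with and without replacement differ by at most $k^2/N$ in norm. With $y=\bar m-m$, inequality (4) therefore gives
$$\|\nu_{k,s}-m(s)^{\otimes k}\|\le k\|y(s)\|+C\varepsilon(s).$$
Markov kernels contract the norm, and $\sum_kk^2J_k=\kappa+\mu$. Subtracting (1) gives
$$e^{\mu t}\|y(t)\|\le\int_0^te^{\mu s}\big[(\kappa+\mu)\|y(s)\|+C\varepsilon(s)\big]ds.$$
Since $e^{-\kappa s}\varepsilon(s)$ is nondecreasing, Gronwall's lemma yields
$$\|y(t)\|\le C\int_0^te^{\kappa(t-s)}\varepsilon(s)\,ds\le Ct\,\varepsilon(t).$$
Adding $\sum_i\|y(t_i)\|$ to (4) proves (a). ∎

### A.3 Proof of Theorem 3.1(b)

Let $\Phi_{s,t}$ be the flow of (1). In the next two lemmas, $s_0\le s_1\le s_0+1$, the configuration at time $s_0$ is deterministic, and
$$m(s)=\Phi_{s_0,s}(M(s_0)),\qquad Y=M-m.$$
Implicit constants depend only on $J$ and $d$.

**Lemma A.3.** *We have $\|\mathbb EY(s_1)\|\le C_d/N$. For each state $x$,*
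$$\mathbb EY_x(s_1)^2\le\frac{C_d}N\Big(m_x(s_1)+\frac1N\Big).$$

*Proof.* The drift of $M$ is $f_s(M)+O(1/N)$. The polynomials $f_s$ have uniformly bounded derivatives on the simplex. The martingale part $\mathcal M$ of $M$ has jumps of norm at most $2K/N$, at total rate at most $N$. The Burkholder–Davis–Gundy inequality and Gronwall's lemma give $\mathbb E\|Y(s)\|^4=O(N^{-2})$ on $[s_0,s_1]$. Moreover,
$$dY=Df_s(m)Y\,ds+O(\|Y\|^2+1/N)\,ds+d\mathcal M.\tag{5}$$
Taking expectations and applying Gronwall's lemma gives $\|\mathbb EY(s)\|=O(1/N)$.

Solve $\dot\psi^0_s=-Df_s(m(s))^{\mathsf T}\psi^0_s$ backward from $\psi^0_{s_1}=1_{\{x\}}$. Let $\psi_s$ be $\psi_s^0$ minus its mean under $m(s)$. Then $\psi_s=O(1)$. Since $Df_s(m)$ preserves zero-sum vectors,
$$\dot\psi_s\cdot\zeta=-\psi_s\cdot Df_s(m(s))\zeta\qquad\text{whenever }\textstyle\sum_y\zeta_y=0.\tag{6}$$
By (5) and (6),
$$Y_x(s_1)=\int_{s_0}^{s_1}\psi_s\cdot d\mathcal M_s+\int_{s_0}^{s_1}O(\|Y\|^2+1/N)\,ds.\tag{7}$$

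Consider one encounter at time $s$, with size drawn from $J$, independent incoming states $\xi_i$ of law $w$, and outgoing states $\xi_i'$. Put
$$U=\sum_i\psi_s(\xi_i),\qquad U'=\sum_i\psi_s(\xi_i').$$
Let $\Sigma_s(w)$ be the expectation of $(U'-U)^2$. It is a polynomial in $w$ with bounded derivatives. Write $\langle\cdot\rangle$ for expectation when $w=m(s)$.

The stochastic integral in (7) has second moment $N^{-1}\int\mathbb E\Sigma_s(M(s))\,ds+O(N^{-2})$. The bounds on $\mathbb EY$ and $\mathbb E\|Y\|^2$ give $\mathbb E\Sigma_s(M(s))=\Sigma_s(m(s))+O(1/N)$. Therefore
$$\mathbb EY_x(s_1)^2\le\frac2N\int_{s_0}^{s_1}\langle(U'-U)^2\rangle\,ds+O(N^{-2}).\tag{8}$$

To bound this integral, let $V(s)=\sum_ym_y(s)\psi_s(y)^2$. Because $\psi_s$ is centred,
$$\langle U^2\rangle=\Big\langle\sum_i\psi_s(\xi_i)^2\Big\rangle=\mu V.$$
The quantity $\psi_s\cdot f_s(w)$ is the expectation of $U'-U$ under $w$. Its derivative at $m(s)$ in the zero-sum direction $\zeta_y=\psi_s(y)m_y(s)$ is $\langle(U'-U)U\rangle$. Using (6) and $\sum_i\psi_s(\xi_i')^2\ge U'^2/K$, we find
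$$\dot V=\Big\langle\sum_i\psi_s(\xi_i')^2\Big\rangle-\langle U^2\rangle-2\langle(U'-U)U\rangle\ \ge\ \frac{\langle U'^2\rangle}{K}-2\langle UU'\rangle\ \ge\ \frac{\langle U'^2\rangle}{2K}-2K\mu V.$$
Multiplying by $e^{2K\mu s}$ and integrating gives $V(s)\le CV(s_1)$ and $\int\langle U'^2\rangle ds\le CV(s_1)$. Finally, $V(s_1)\le m_x(s_1)$. So the integral in (8) is at most $Cm_x(s_1)$. ∎

Call $F$ a *sampling function of degree $n$* if $F(w)=\int h\,dw^{\otimes n}$ for some $h:\mathcal S^n\to[-1,1]$.

**Lemma A.4.** *For such a function, $|\mathbb EF(M(s_1))-F(m(s_1))|\le C_d\,n/N$.*

*Proof.* We have $|DF(w)\zeta|\le n\|\zeta\|$. Let $w$ have full support, let $\zeta$ have zero sum, and put $\phi=\zeta/w$. For independent $\xi_i$ of law $w$,
$$D^2F(w)[\zeta,\zeta]=\mathbb E\Big[h(\xi)\sum_{i\ne j}\phi(\xi_i)\phi(\xi_j)\Big].$$
The $\phi(\xi_i)$ are centred, so the sum has second moment $2n(n-1)(\mathbb E\phi^2)^2$. Hence
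$$|D^2F(w)[\zeta,\zeta]|\le\sqrt2\,n\sum_x\zeta_x^2/w_x.$$
If $w+\zeta$ is a probability vector, then $w+\theta\zeta\ge(1-\theta)w$ for $0\le\theta\le1$. The factor $1-\theta$ cancels in Taylor's integral remainder, giving
$$|F(w+\zeta)-F(w)-DF(w)\zeta|\le\sqrt2\,n\sum_x\zeta_x^2/w_x.\tag{9}$$

Mix both $M(s_1)$ and $m(s_1)$ with the uniform law, giving the latter weight $1/N$. Each value of $F$ changes by at most $2n/N$. Apply (9) with $w$ the mixed version of $m(s_1)$ and $\zeta=(1-1/N)Y(s_1)$. Since $w_x\ge m_x(s_1)/2+1/(Nd)$, taking expectations and using Lemma A.3 completes the proof. ∎

We now use the standard tree representation of $\Phi_{s,t}(w)$; see [8]. Going backward from time $t$, let each line split into $k$ lines at rate $kJ_k$. Give the leaves at time $s$ independent states of law $w$, and apply $Q_{k,\tau}$ at a split at time $\tau$. Conditioning on the split nearest the root shows that the root's law solves the integral form of (1). It therefore equals $\Phi_{s,t}(w)$. The expected number of leaves is $e^{\kappa(t-s)}$.

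Cut $[0,t_q]$ at the integers and at the $t_i$. At a cut $s$, put
$$\Theta_s=\mathbb E\bigotimes_i\Phi_{s\wedge t_i,\,t_i}\big(M(s\wedge t_i)\big).$$
Then $\Delta(t_1,\dots,t_q)=\|\Theta_{t_q}-\Theta_0\|$.

Take consecutive cuts $s_0<s_1$ and a test function $h$ with $|h|\le1$. Condition on the past up to $s_0$. The two integrals of $h$ that define $\Theta_{s_1}$ and $\Theta_{s_0}$ are $F(M(s_1))$ and $F(\Phi_{s_0,s_1}(M(s_0)))$, where
$$F(w)=\int h\,d\Big[\bigotimes_{t_i\le s_0}M(t_i)\otimes\bigotimes_{t_i\ge s_1}\Phi_{s_1,t_i}(w)\Big].$$
By the tree representation, $F$ is a mixture of sampling functions with mean degree $\sum_{t_i\ge s_1}e^{\kappa(t_i-s_1)}$. Lemma A.4 gives
$$\|\Theta_{s_1}-\Theta_{s_0}\|\le\frac{C_d}N\sum_{i:\,t_i\ge s_1}e^{\kappa(t_i-s_1)}.$$
Now sum over the cuts. For each $i$, the terms from integer cuts add up to at most $Ce^{\kappa t_i}$, which is covered by the term $j=0$ in (b). ∎

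### A.4 Proof of the upper bounds in Theorems 3.2 and 3.3

In both games, player 1's encounters of size $k$ arrive at rate $kJ_k$. By the compensation formula,
$$R^N=\int_0^\infty e^{-\beta t}r^N(t)\,dt,\qquad R=\int_0^\infty e^{-\beta t}r(t)\,dt.$$
Here $r^N(t)$ and $r(t)$ are $\mu$ times his expected gain in an extra encounter inserted at time $t$, of size $k$ with probability $kJ_k/\mu$. Both are bounded by $\mu$ in absolute value.

Condition on the sizes, positions and times $\tau_1<\dots<\tau_n=t$ of his encounters, including the extra one. Put $\tau_0=0$ and
$$W=\sum_{i=1}^n\sum_{j=0}^ie^{\kappa(\tau_i-\tau_j)}.$$
For an encounter at time $\tau$, the inner sum has mean $1+e^{\kappa\tau}+\mu\int_0^\tau e^{\kappa(\tau-s)}ds\le Ce^{\kappa\tau}$. Summing over encounters gives $\mathbb EW\le Ce^{\kappa t}$.

*A passive observer.* Take an independent reference population of $N$ players with the same initial states, all using $u$. At each $\tau_i$, draw $K$ independent uniform indices. An observer plays $v$ against the reference states of the first $k-1$ of them, where $k$ is the size of that encounter. He leaves the reference population unchanged.

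His last gain is a randomized function of the sampled states. The gain in the limit game is the same function of independent samples from the laws $m(\tau_i)$. The two expectations therefore differ by at most $\Delta(\boldsymbol\tau)$, where $\boldsymbol\tau$ lists each $\tau_i$ exactly $K$ times.

*Coupling with the real player.* Build the finite game from the observer's encounters and those reference encounters that do not contain player 1, using the same randomizations. If a list of partners has a repetition or contains 1, redraw it uniformly among the valid lists. This gives the correct law.

Call a player *affected* if he lies in the reference forward cluster of player 1 from time 0, or in that of a drawn index from the time of its draw. Unaffected players have the same state in the two populations. Call a draw *bad* if it contains a repetition or a previously affected player. If no draw is bad, player 1 and the observer have the same history and gains. By Lemma A.1(i), the probability of a bad draw is at most $CW/N$. Consequently
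$$|r^N(t)-r(t)|\le C\big(e^{\kappa t}/N+\mathbb E\Delta(\boldsymbol\tau)\big).\tag{10}$$

*Fixed $d$.* Theorem 3.1(b) gives $\Delta(\boldsymbol\tau)\le C_dW/N$. Hence
$$|R^N-R|\le C_d\int_0^\infty e^{-\beta t}\min\{1,e^{\kappa t}/N\}\,dt\le C_d\,a_N.$$

*Arbitrary $d$.* Since $\mathbb En^2\le C(1+t)^2$, Theorem 3.1(a) bounds (10) by $C(1+t)^2\varepsilon(t)$. Combining this with the bound $2\mu$, and writing $z=e^{\kappa t}$, we get
$$e^{-\beta t}|r^N(t)-r(t)|\le C(1+t)^2\log N\cdot z^{-\rho}\min\Big\{1,\frac{z\min(z,b)}N\Big\}.$$
Capping $\log_2 d$ at $\sqrt N$ does not change the outer minimum.

The factor $z^{-\rho}\min\{1,z\min(z,b)/N\}$ is proportional to $z^{2-\rho}$ on $[1,b]$, to $z^{1-\rho}$ on $[b,N/b]$, and to $z^{-\rho}$ afterwards. Its maximum over $z\ge1$ is $\eta_N(d)$. The integral over $t\le\beta^{-1}\log N$ is thus at most $C\eta_N(d)\log^4N$. The remaining integral is at most $C/N\le C\eta_N(d)$. ∎

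### A.5 Proof of Proposition 4.1

Under $u=\mathbf0$ we have $m(t)=\delta_0$, so $R(v,\mathbf0)=0$. Playing 0 never yields a gain, so $R^N(\mathbf0,\mathbf0)=0$.

If player 1 uses $\mathbf1$, the other players in state 1 are exactly the other members of his forward cluster. Hence $r^N(t)\ge c(\mathbb EZ_t-1)/N$. By Lemma A.1(ii), this is at least $ce^{\kappa t}/N$ when $4\le e^{\kappa t}\le c_0N$. Therefore
$$R^N(\mathbf1,\mathbf0)\ge\frac cN\int_{\kappa^{-1}\log4}^{\kappa^{-1}\log(c_0N)}e^{(\kappa-\beta)t}dt\ge ca_N.$$

For the last claim, let everyone play 1 with probability $1/N$ during $[0,1]$, and play 0 afterwards. With probability at least $e^{-\mu}$ nobody ever plays 1, and then $M_1\equiv0$.

In the limit, $m_1(1)\ge c/N$ and $\dot m_1\ge\kappa m_1-Cm_1^2$. Comparison with the logistic equation gives $m_1(t)\ge c$ when $e^{\kappa t}=N$. Thus $\Delta(t,t)\ge\mathbb E(M_1(t)-m_1(t))^2\ge c$. ∎

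### A.6 Proof of Proposition 4.2

Take $c_0$ from Lemma A.1, and put $p=\ell/n$ and $T=1+\kappa^{-1}\log n$. Explore the backward cluster of player 1 from time $T$ to time 0. Call an encounter *ancestral* if it meets this cluster.

*Choice of $B$.* During the exploration, marked ancestral encounters occur at rate at most $p\mu Z$. Except with probability $2N^{-2}$, the cluster size stays below $4Ke^\kappa n\log N$. Until it exceeds this level, the number of marked ancestral encounters is dominated by a Poisson variable of mean $C\ell\log^2N$. Take $B=\lceil C'\ell\log^2N\rceil$ with $C'$ large. Then, except with probability $3N^{-2}$, there are at most $B$ marked ancestral encounters.

Every label present in an ancestral encounter was created in a marked ancestral encounter. So on this event no set is discarded for its size in any ancestral encounter.

*An alarm in the finite game.* By Lemma A.1(ii), with probability at least $c$ the backward cluster at time 1 has at least $n/4\ge2$ members. The encounters in $[0,1]$ are independent of that cluster. Given such a cluster, the number of marked encounters in $[0,1]$ containing at least two of its members is Poisson, with mean at least $cpn^2/N=cn\ell/N$. Since $1\le n\ell\le N$, with probability at least $cn\ell/N$ there is such an encounter and no ancestral set is discarded.

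After that encounter, the two members are both in state $*$ or both hold its label. Each is joined to player 1 at time $T$ by a time-respecting path of encounters. Along each path, the current player is in state $*$ or holds that label. When the paths first merge, two distinct such players meet, and an alarm results. It then follows the path to player 1. Thus
$$\mathbb P(X_1(T)=*)\ge c\,n\ell/N.\tag{11}$$
The alarm is absorbing, so $R^N(\mathbf1,\mathbf0)\ge ce^{-\beta T}n\ell/N\ge cn^{1-\rho}\ell/N$. As before, $R^N(\mathbf0,\mathbf0)=0$.

*The limit game.* The law $m(t)$ is invariant under permutations of the labels. Each label is therefore held with probability at most $B/\Lambda$. Two independent states share a label with probability at most $B^2/\Lambda$. By (1),
$$\dot m_*\le\kappa m_*+CB^2/\Lambda,\qquad\text{so}\qquad m_*(t)\le Ce^{\kappa t}B^2/\Lambda.$$
Since $\ell\le\sqrt N$, we have $B\le N$. Take $\Lambda=\lceil N^{C''}\rceil$ with $C''$ so large that $m_*(t)\le N^{-3}$ for all $t\le1+(\kappa^{-1}+3\beta^{-1})\log N$.

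Actions do not affect transitions, so player 1's state has law $m(t)$. It follows that
$$0\le R(v,\mathbf0)\le\mu\int_0^\infty e^{-\beta t}m_*(t)\,dt\le N^{-2}.$$
By symmetry among the players, (11) also gives $\Delta(T)\ge cn\ell/N$. Finally, $|\mathcal S|\le1+(\Lambda+1)^B$, so $\log_2|\mathcal S|\le C_1\ell\log^3N$. ∎

### A.7 Proof of the lower bounds and of Corollary 3.4

Proposition 4.1 gives the lower bound in Theorem 3.2. It also gives the one in Theorem 3.3 when $\rho\ge2$ or $b<C_1\log^3N$. In those cases $\eta_N(d)\le C(\log N)^3N^{-\min(1,\rho)}$.

Otherwise put $\ell=b/(C_1\log^3N)\ge1$. Since $b\le\sqrt N$, we have $8\ell^2\le c_0N$. Apply Proposition 4.2 with $n=c_0N/\ell$ if $\rho\le1$, and with $n=8\ell$ if $1<\rho<2$. The game has at most $d$ states. Its error is at least $c(\ell/N)^\rho$ in the first case and $c\ell^{2-\rho}/N$ in the second. Both are at least $c(\log N)^{-3}\eta_N(d)$.

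Corollary 3.4(a) holds because each of the two payoffs being compared changes by at most $\mathcal E_N(d)$. For part (b), take the equilibrium $\mathbf0$ and the deviation $\mathbf1$ in the games just used. ∎
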